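\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Asynchronous Distributed Regression\\[1mm] with Data-Dependent Delays}}}
\end{center}
\begin{center}
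Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent In an asynchronous network, the time a message takes to arrive may depend on the data it carries. We determine, up to logarithmic factors, the minimax pointwise and $L^2$ errors of H\"older regression in this situation. The result holds for every design and every family of possible delivery patterns, and so for every topology, delay bound and crash model. Both errors are read from one convex program. The pointwise rate is attained by a convex combination of the responses whose weights depend only on which observations have arrived. The lower bounds rest on a property of Gaussian vectors: whenever a selection of coordinates can raise their conditional means, another selection can imitate, in total variation, a translation of nearly the same size.
\end{abstract}

\section{Introduction}

Processors that learn together without waiting for one another hold, at any instant, different and incomplete parts of the sample. Statistical analyses usually treat the missing part as unrelated to the data. There are several reasons to doubt this:
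\begin{enumerate}[$(i)$]
\item The time needed to process or encode an observation may vary with its value;
\item In a sensor network, the event being measured may be the one that congests or breaks the links;
\item In distributed computing, fault tolerance is commonly required against a scheduler that sees the content of the messages \citep[see, e.g.,][]{As98}.
\end{enumerate}

Our starting point is the work of \citet{BiZe14}, who run the recursive regression estimate of \citet{Re77} inside the asynchronous architecture of \citet{TsBeAt86}. They establish consistency, report experiments in which asynchrony costs almost no accuracy, and point to tolerance to failures as a benefit of the approach. Their delays are deterministic. This matters, because the consensus value is then close to a local average whose weights do not involve the responses, to which the theorem of \citet{St77} applies. Two questions arise when the timing is allowed to depend on the data. How much accuracy does a given asynchronous network lose? And is it still enough to form convex combinations?
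\medskip

We answer both questions, up to logarithmic factors, for all networks at once. The processors collect $N$ observations $Y_i=r(\bx_i)+\xi_i$. When an agent is asked for an estimate of $r$, only a set $S$ of them has had the opportunity to influence it. The specification of the network guarantees that $S$ belongs to a known family $\cU$, and within this family $S$ may depend on the data in any way. No structure is imposed on $\cU$.
\medskip

Without delays, the information carried by a nonnegative signal $g\in\R^N$ is $\|g\|^2/2$. We show that its correct substitute is
$$\cI(g)=\min\ \frac12\,\E\sum_{i\in S}\big(g_i-\E[G_i\,|\,S]\big)_+^2,$$
where the minimum is over all ways of choosing $S\in\cU$ after looking at a standard Gaussian vector $G$. Theorems \ref{pointwise} and \ref{global} state that the usual bias--variance balance, written with $\cI$, gives the minimax pointwise and $L^2$ errors. For instance, if $\ell\leq M/2$ out of $M$ processors may be late, the pointwise speed-up is about $\min(M,M^2/\ell^2)$. With data-independent delays it would be of order $M$.
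\medskip

The lower bound is the delicate part. The quantity $\cI$ involves first moments only, whereas an estimate may inspect variances, tails and correlations to detect the selection and undo it. Theorem \ref{selection} shows that the scheduler can erase all such traces at a polylogarithmic cost.
\medskip

Rates for distributed estimation have been studied at length when the network behaves independently of the data \citep[e.g.,][]{ZhDuWa15,BiBlCa16,RiRe19,SzZa20}. The closest statistical results concern data missing not at random. \citet{Ma24} obtain minimax rates when a fraction of the sample is subject to informative missingness, and \citet{DiKaPi26} and \citet{Ve26} study this model in high dimension. \citet{QiVa18} allow a fraction of equal-sized batches to be corrupted. In these works the adversary is limited by a proportion of exchangeable units, so lower bounds can be built one unit at a time. In a network, one late relay withholds many observations, and the sets withheld by different relays overlap. We know of no earlier characterization for arbitrary $\cU$. The near-optimality of linear estimates that we obtain is in the spirit of \citet{Do94}, where there is no selection. Finally, Theorem \ref{selection} is related to the solution of Talagrand's convexity problem by \citet{HuSoTu26}. They prove that a vector such as $\E[G|S]$ is a sum of three standard Gaussian vectors, and it is known that two do not suffice. A statistical lower bound has room for only two, the true noise and the apparent noise, so a different argument is needed.
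\medskip

Section 2 describes the model and Section 3 states the main results. Section 4 applies them to late processors, lost messages and faulty processors. All proofs are in Section 5.

\section{A model for data-dependent asynchrony}

Fix an agent and a time at which it must deliver an estimate. Label $1,\hdots,N$, with $N\geq2$, the observations that the processors may have acquired by then, and write
$$Y_i=r(\bx_i)+\xi_i,\qquad \bx_i\in[0,1]^d.$$
The design points are arbitrary and known, like the positions of sensors. If they are random, we argue conditionally on them.
\medskip

An execution of the network is a list of computation, transmission and reception times. In the iteration
$$z^i_{t+1}=\sum_{j=1}^M a^{ij}_t z^j(\tau^{ij}_t)+s^i_t$$
used by \citet{BiZe14}, it consists of the coefficients $a_t^{ij}$, the sending times $\tau_t^{ij}$ and the instants at which local steps $s_t^i$ are taken. An execution determines the set $S\subset\{1,\hdots,N\}$ of observations that are linked to the agent by a chain of messages. We denote by $\cU$ the family of the sets $S$ produced by the executions that the network allows. Bounds on delays, connectivity requirements, and budgets of crashes or lost messages all enter through $\cU$.
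\medskip

A \emph{scheduler} is a Markov kernel that chooses $S\in\cU$ given $Y=(Y_1,\hdots,Y_N)$. It is unknown to the agent. An \emph{estimate} is a measurable, possibly randomized, function of $(S,Y_S)$. Here $y_S$ is the vector $y$ with its coordinates outside $S$ set to zero.
\medskip

Lower bounds in this model apply to every algorithm run on the network. Indeed, the scheduler may fix one execution for each set in $\cU$, and the state of the agent is then a function of $(S,Y_S)$. Conversely, any estimate can be implemented by having the processors relay the observations they hold. Note that the scheduler may consult all the responses. Our upper bounds cover any weaker scheduler, while the lower bounds concern this one.

\section{Assumptions and main results}

We need one assumption on the regression function and one on the noise. The family $\cU$ is only required to be nonempty.

\begin{ass}[Smoothness]
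For a given $s\in(0,1]$, the function $r$ belongs to the class $\cH$ of functions from $[0,1]^d$ to $[-1,1]$ such that $|r(\bx)-r(\bz)|\leq\|\bx-\bz\|_\infty^s$.
\end{ass}

\begin{ass}[Noise]
The $\xi_i$'s are independent standard Gaussian variables.
\end{ass}

Bounded responses are treated in Remark \ref{bounded}. The minimax error $R(\bx)$ at a point $\bx$ is the infimum of the numbers $t$ for which some estimate $\hat r$ satisfies
$$\PP\big(|\hat r(\bx)-r(\bx)|>t\big)\leq 1/4\quad\mbox{for all $r\in\cH$ and all schedulers.}$$
The global error $R_2$ is defined in the same way with the norm of $L^2([0,1]^d)$.
\medskip

Throughout, $G$ and $Z$ are standard Gaussian vectors in $\R^N$, with law $\gamma$, and $\|\cdot\|$ is the Euclidean norm. For $g\in\R_+^N$, the \emph{guaranteed information} is
\begin{equation}\label{defI}
\cI(g)=\inf\ \frac12\,\E\sum_{i\in S}\big(g_i-\E[G_i\,|\,S]\big)_+^2,
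\end{equation}
where the infimum is over all couplings of $G$ with a random set $S\in\cU$. It is nondecreasing in $g$ and at most $\|g\|^2/2$. For $A\subset[0,1]^d$, we write $\one_A$ for the vector with coordinates $\one_{[\bx_i\in A]}$. The closed sup-norm ball of center $\bx$ and radius $h$ is $B(\bx,h)$.

\begin{theo}\label{pointwise}
Suppose that Assumptions {\bf 1-2} hold, and let
$$\delta(\bx)=\inf\big\{\delta\in(0,1]:\ \cI\big(\delta\one_{B(\bx,\delta^{1/s})}\big)\geq3\big\}\qquad(\inf\emptyset=1).$$
There is a universal constant $c>0$ such that, for every design, every $\cU$ and every $\bx$,
$$\frac{c\,\delta(\bx)}{\log^3N}\leq R(\bx)\leq2\,\delta(\bx).$$
For each $\delta$ in the set above, the accuracy $2\delta$ is achieved by a local average $\sum_{i\in S}W_i^SY_i$. Its weights are nonnegative, sum to one, and depend on the data only through $S$.
\end{theo}

For the global error, partition $[0,1]^d$ into cubes of side $h\in\{1,1/2,1/4,\hdots\}$. If $\cA$ is a collection of such cubes, all of side $h$, let $\one_\cA$ be the vector associated with their union. Call $\cA$ \emph{resolved} if $\cI(h^s\one_\cA)>\sharp\cA$, that is, if more than one unit of information per cube is guaranteed.

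\begin{theo}\label{global}
Suppose that Assumptions {\bf 1-2} hold. Let $\omega^2$ be the supremum of $h^{2s+d}\,\sharp\cA$ over all $h$ and all unresolved collections $\cA$ of cubes of side $h$. There are constants $c,C>0$, depending only on $d$, such that, for every design and every $\cU$,
$$\frac{c\,\omega}{\log^3N}\leq R_2\leq C\,\omega\log N.$$
\end{theo}

\begin{rem}\label{bounded}
Both theorems remain true, with other constants, if the responses are independent with values in $[-1,1]$ and means $r(\bx_i)$, the worst case being taken over their laws as well.
\end{rem}

The two lower bounds come from the next result, which does not involve regression.

\begin{theo}\label{selection}
There is a universal $c>0$ with the following property. Let $S$ be a random subset of $\{1,\hdots,N\}$ coupled with a standard Gaussian vector $G^\star$. For each value $U$ of $S$, let $b^U\in[0,1]^N$ vanish outside $U$ and satisfy
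\begin{equation}\label{firstmoment}
b_i^U\leq\E[G_i^\star\,|\,S=U]\quad\mbox{for all }i\in U.
\end{equation}
Let $\varepsilon\in(0,1/2]$ and $0<\kappa\leq c/\log^3(N/\varepsilon)$. Then a standard Gaussian vector $G$ can be coupled with a random set $S'$, with values in the support of $S$, so that the laws of
$$(S',G_{S'})\quad\mbox{and}\quad(S,\ \kappa b^S+Z_S)$$
are within $\varepsilon$ in total variation. Here $Z$ is independent of $S$.
\end{theo}

Some logarithmic loss is unavoidable in Theorem \ref{selection}. Keeping the larger coordinate in each of $N/2$ pairs gives conditional means $1/\sqrt\pi$. Now take $t=\sqrt{\log N}$ and let $\Phi$ be the normal distribution function. About $N\Phi(-t)$ coordinates of $G$ exceed $t$. Among $N/2$ Gaussian variables translated by $u$, the count is about $\frac N2\Phi(u-t)\geq\frac N2e^{ut-u^2/2}\Phi(-t)$. Hence only translations $u=O(1/\sqrt{\log N})$ can be imitated. \citet{Ma24} exploit this tail effect to improve on the sample mean. Theorem \ref{pointwise} says that no network allows a nonlinear estimate to gain more than a polylogarithmic factor over local averaging.
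\medskip

These results are information-theoretic. The program (\ref{defI}) is convex, but its size grows with $\sharp\cU$, and we make no claim about computing time or message length. We do not treat smoothness $s>1$, and the powers of $\log N$ are probably not optimal.

\section{Applications}

If all sets of $\cU$ contain a common set $U_0$, then $\cI(g)\geq\|g_{U_0}\|^2/2$ by Jensen's inequality. A fixed connected network with bounded delays therefore loses little in the long run, since old observations are sure to have arrived. Matters change when delays may be comparable to the horizon or when messages may be lost.

\subsection{Late processors and lost messages}

Split the sample into $M$ ordered blocks of size $n$, so that $N=Mn$. Let $\cU$ consist of the sets obtained by deleting a terminal segment, possibly the whole block, from at most $\ell\leq M/2$ blocks. Put $h_0=N^{-1/(2s+d)}$. Assume that, for some $a>0$, each block has between $anh^d$ and $nh^d/a$ design points in every cube of $[0,1]^d$ of side $h\geq h_0$. A uniform random design satisfies this with high probability when $nh_0^d\geq C\log N$.

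\begin{cor}\label{late}
Up to powers of $\log N$ and constants depending on $(a,d,s)$,
$$R(\bx)^2\asymp\Big(\frac{1+\ell^2/M}{N}\Big)^{\frac{2s}{2s+d}}\qquad\mbox{and}\qquad R_2^2\asymp N^{-\frac{2s}{2s+d}}+\frac{\ell^2}{MN}.$$
\end{cor}

Suppose first that the blocks are the data streams of $M$ processors, $\ell$ of which may lag or crash. Ignoring logarithms, the centralized pointwise rate survives if and only if $\ell\lesssim\sqrt M$. When $\ell$ is proportional to $M$, the whole network is worth a single processor. The $L^2$ rate is more resistant, and survives up to $\ell^2\asymp MN^{d/(2s+d)}$. The bias $\ell/(M\sqrt n)$ behind these rates is the one found by \citet{QiVa18} for corrupted batches.
\medskip

The blocks may also be messages carrying $n$ new observations each, $\ell$ of which may be lost. The centralized pointwise rate then requires $n\lesssim N/\ell^2$. The frequency of communication, which \citet{BiZe14} regulate with their metronome, thus affects the statistical rate.

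\subsection{Faulty processors}

Theorem \ref{pointwise} also covers processors that transmit false values. Let a family of allowed pairs $(S,H)$, with $H\subset S$, be given. After seeing $Y$, an adversary chooses an allowed pair and overwrites the responses in $S\setminus H$. The agent sees $S$ and the resulting values, but not $H$.

\begin{cor}\label{faulty}
Compute $\delta(\bx)$ with
$$\cU=\{H\cap H':\ (S,H)\mbox{ and }(S,H')\mbox{ are allowed for some }S\}.$$
The minimax error at $\bx$ lies between $c\,\delta(\bx)/\log^3N$ and $4\delta(\bx)$.
\end{cor}

\section{Proofs}

\subsection{Some preliminary results}

The letters $c$ and $C$ denote positive constants that may change between occurrences. Inequalities, products and absolute values of vectors are taken coordinatewise, and $\one$ is the vector of ones. We write $\KL$ for relative entropy and $\MI$ for mutual information. Besides Pinsker's inequality, Sion's minimax theorem and Girsanov's theorem, we use four classical facts.
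\begin{enumerate}[{\bf (F1)}]
\item Let $X,X'$ be Gaussian vectors with equal means, such that $\mathrm{Var}(X'_i-X'_j)\leq\mathrm{Var}(X_i-X_j)$ for all $i,j$. Then $\E\max_iX_i'\leq\E\max_iX_i$ \citep[Sudakov--Fernique; see][]{Ch05}.
\item The quadratic Wasserstein distance satisfies $W_2^2(\nu,\gamma)\leq2\KL(\nu\|\gamma)$ \citep{Ta96}. In particular, the squared norm of the mean of $\nu$ is at most $2\KL(\nu\|\gamma)$. Taking $\nu=\gamma(\cdot|B)$ gives $\E\,\mathrm{dist}(Z,B)^2\leq2\log(1/\gamma(B))$.
\item Marginals of log-concave functions are log-concave \citep{Pr73}.
\item Let $P_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}Z)$. If $1<p\leq q$ and $\rho^2\leq(p-1)/(q-1)$, then $\|P_\rho f\|_{L^q(\gamma)}\leq\|f\|_{L^p(\gamma)}$ \citep{Ne73}.
\end{enumerate}

A \emph{weight system} is a family $p=(p^U)_{U\in\cU}$ of vectors of $\R_+^N$, with $p^U$ vanishing outside $U$. We set
$$F(p)=\E\min_{U\in\cU}\Big[\ip{p^U}{g-Z}-\tfrac12\|p^U\|^2\Big].$$
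The next proposition extracts from (\ref{defI}) both a strategy for the scheduler and weights for the agent.

\begin{pro}\label{dual}
For $g\in\R_+^N$, one has $\cI(g)=\max_pF(p)$. Moreover, there are a coupling $(S,G)$ and a weight system $p$, with $p^U\leq g$ for all $U$, such that:
\begin{enumerate}[$(a)$]
\item $\E\|p^S\|^2=2\cI(g)$, and $\E[G_i|S]\geq g_i-p_i^S$ for all $i\in S$.
\item For all $t\geq1$,
$$\PP\big(\ip{p^U}{Z}\geq t\ip{p^U}{g}\mbox{ for some }U\in\cU\big)\leq e^{-t^2\cI(g)}.$$
In particular, no $p^U$ is zero when $\cI(g)>0$.
\end{enumerate}
\end{pro}

\begin{proof}[Proof of Proposition \ref{dual}]
Associate with a coupling the quantities $\pi_U=\PP(S=U)$ and $m^U=\E[G\one_{[S=U]}]$. They range over a compact convex set, the image of the weak-$*$ compact set of kernels. The function
$$L(\pi,m;p)=\sum_{U}\Big[\pi_U\big(\ip{p^U}{g}-\tfrac12\|p^U\|^2\big)-\ip{p^U}{m^U}\Big]$$
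is affine in $(\pi,m)$ and concave in $p$. Its minimum over couplings is $F(p)$. Its maximum over $p$ is the expression minimized in (\ref{defI}), and any maximizer satisfies
\begin{equation}\label{best}
p_i^U=\big(g_i-\E[G_i|S=U]\big)_+\quad\mbox{whenever $i\in U$ and $\pi_U>0$.}
\end{equation}
Sion's theorem gives $\cI(g)=\sup_pF(p)$. The infimum in (\ref{defI}) is attained, by lower semicontinuity.

Replace each $p^U$ by $\min(p^U,g)$. This does not decrease $\ip{p^U}{g}-\|p^U\|^2/2$, and it does not increase the distances $\|p^U-p^{U'}\|$. By {\bf (F1)}, it does not decrease $F$. Hence $F$ attains its supremum at some $p$ with $p^U\leq g$ for all $U$. This $p$ and an optimal coupling form a saddle point of $L$. So (\ref{best}) holds, and $(a)$ follows.

For $(b)$, let $f(y)=\min_U[\ip{p^U}{g-y}-\|p^U\|^2/2]$. Since $f$ is concave, $\E f(Z/t)\geq\E f(Z)=\cI(g)$. Write the event in $(b)$ as $[Z\in B]$. If $z\in B$, then for a suitable $U$ and all $y$,
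$$f(y/t)\leq\ip{p^U}{(z-y)/t}-\tfrac12\|p^U\|^2\leq\|z-y\|^2/(2t^2).$$
Thus $\E\,\mathrm{dist}(Z,B)^2\geq2t^2\cI(g)$, and we conclude with {\bf (F2)}.
\end{proof}

\subsection{Proof of Theorem \ref{selection}}

Let $\pi$ be the law of $S$. In this subsection, $U$ ranges over the support of $\pi$ and all constants are universal.

Whether a law can be produced by selection is a linear feasibility problem, whose dual involves arbitrary test functions \citep[see][Theorem 3]{Ma24}. The proof has two parts. We first show that convex nondecreasing test functions cannot certify infeasibility. We then show that, for a Gaussian translation, no other test functions need to be considered.

\begin{pro}\label{convex}
Assume (\ref{firstmoment}). Let $D\geq2$ and $0<\kappa\leq c/\log^3(ND)$, with $c$ small enough. For each $U$, let $\varphi^U:\R^N\to\R$ be convex and $C^1$, depend only on the coordinates in $U$, and satisfy $0\leq\partial_i\varphi^U\leq D$ for all $i$. Then
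$$\sum_U\pi_U\,\E\varphi^U(Z+\kappa b^U)\leq\E\max_U\varphi^U(Z)+1.$$
\end{pro}

\begin{proof}[Proof of Proposition \ref{convex}]
Suppose that the inequality fails. Define
$$a^U=\E\nabla\varphi^U(Z+\kappa b^U)\in[0,D]^N\quad\mbox{and}\quad m=\kappa\,\E\ip{a^S}{b^S}.$$
The vector $a^U$ vanishes outside $U$. By convexity, $\sum_U\pi_U\E[\varphi^U(Z+\kappa b^U)-\varphi^U(Z)]\leq m$, so $m>1$. Set
$$J=\lceil\log_2(N^2D^2)\rceil,\quad q=J+2,\quad\eta=\frac1{8(J+1)},\quad\rho=\frac{\eta}{e^2q},\quad\Delta=\frac m\rho\geq1.$$

\emph{Step 1: linearization.} Consider a triple $(S,W,W')$ such that $S$ has law $\pi$, both $W$ and $W'$ are standard Gaussian, $W'$ is independent of $S$, and the coordinates of $V=W-W'$ are bounded by $2ND$ in absolute value. We claim that
\begin{equation}\label{gain}
\E\ip{a^S}{V}-\eta\,\E\ip{a^S}{|V|}\leq\Delta.
\end{equation}
Take $Z$ independent of the triple. Put $G=\rho W+\sqrt{1-\rho^2}Z$ and $G'=\rho W'+\sqrt{1-\rho^2}Z$. Both are standard Gaussian, and $G'$ is independent of $S$. Convexity gives
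$$\max_U\varphi^U(G)\geq\varphi^S(G'+\kappa b^S)+\ip{\nabla\varphi^S(G'+\kappa b^S)}{\rho V-\kappa b^S}.$$
We take expectations, integrating over $Z$ first. Since the conclusion of the proposition is assumed to fail,
$$\rho\,\E\ip{\tilde a^S(W')}{V}<m-1,\quad\mbox{where }\tilde a_i^U=P_\rho\big[\partial_i\varphi^U(\cdot+\kappa b^U)\big].$$
The function $\partial_i\varphi^U/D$ takes values in $[0,1]$. Lemma \ref{technical}, at the end of the section, therefore yields
$$\E\big(|\tilde a_i^U(W')-a_i^U|-\eta a_i^U\big)_+\leq2De^{-q}.$$
As $W'$ is independent of $S$, the left-hand side of (\ref{gain}) exceeds $\E\ip{\tilde a^S(W')}{V}$ by at most $4N^2D^2e^{-q}\leq1$. It is thus at most $(m-1)/\rho+1\leq\Delta$.
\medskip

\emph{Step 2: localization.} For $u,v\geq0$, let
$$k(u,v)=\mathrm{sign}(u-v)\big(|u-v|-\eta(u+v)\big)_+.$$
This function is antisymmetric and satisfies
\begin{equation}\label{identity}
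(u-v)k(u,v)-\eta(u+v)|k(u,v)|=k(u,v)^2.
\end{equation}
Let $k^{U,U'}$ be the vector with coordinates $k(a_i^U,a_i^{U'})\in[-D,D]$. We claim that, for each $\beta\in(0,2N]$, the set $S$ can be coupled with a random set $T$ so that
\begin{equation}\label{rd}
\MI(S;T)\leq\beta\Delta\quad\mbox{and}\quad\E\|k^{S,T}\|^2\leq2\Delta/\beta.
\end{equation}

We use a variant of the stochastic localization of \citet{El13}. For a vector $w=(w_U)$, put $\theta^U(w)=\sum_{U'}w_{U'}k^{U,U'}$. By antisymmetry, $\sum_Uw_U\theta^U(w)=0$. Let $(W_t)_{0\leq t\leq1}$ be a Brownian motion in $\R^N$, and solve
$$\mathrm dw_U(t)=\beta\,w_U(t)\ip{\theta^U(w(t))}{\mathrm dW_t},\qquad w(0)=\pi.$$
The coefficients are polynomial, the sum of the coordinates is conserved, and each coordinate is a positive multiple of a stochastic exponential. The solution therefore stays in the simplex, exists on $[0,1]$, and is a martingale.

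Given the path $W$, draw $S$ according to $w(1)$. Then $S$ has law $\pi$. Given $S=U$, the path has density $w_U(1)/\pi_U$ with respect to Wiener measure. By Girsanov's theorem,
$$W'_t=W_t-\beta\int_0^t\theta^S(w(u))\,\mathrm du$$
is a Brownian motion given $S$. Moreover,
$$\MI(S;W)=\E\log\frac{w_S(1)}{\pi_S}=\frac{\beta^2}2\,\E\int_0^1\|\theta^S(w(t))\|^2\,\mathrm dt.$$
Step 1 applies to $(S,W_1,W_1')$, with $V=\beta\int_0^1\theta^S(w(t))\,\mathrm dt$.

Let $\tau$ be uniform on $[0,1]$ and independent of $(S,W)$. Given $(S,W,\tau)$, draw $T$ according to $w(\tau)$. Then $\PP(S=U,T=U')=\E[w_U(\tau)w_{U'}(\tau)]$, so $(S,T)$ is exchangeable. Also, $\theta^S(w(\tau))$ is the conditional mean of $k^{S,T}$ given $(S,W,\tau)$. By (\ref{gain}), Jensen's inequality, exchangeability and (\ref{identity}),
$$\Delta\geq\beta\,\E\big[\ip{a^S}{k^{S,T}}-\eta\ip{a^S}{|k^{S,T}|}\big]=\frac\beta2\,\E\|k^{S,T}\|^2.$$
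Finally, $\MI(S;T)\leq\MI(S;W)\leq\frac{\beta^2}2\E\|k^{S,T}\|^2\leq\beta\Delta$. This proves (\ref{rd}).
\medskip

\emph{Step 3: chaining.} We now chain with mutual information, as in \citet{AsAbVe18}. The function $k$ ignores small relative differences, so the successive approximations of $a^S$ must be modified first.

Let $\beta_j=2^j/(ND^2)$, so that $N\leq\beta_J\leq2N$. Start from the pair $(S,G^\star)$ of (\ref{firstmoment}). Given $S$, draw $T_0,\hdots,T_J$ independently of each other and of $G^\star$, with $(S,T_j)$ satisfying (\ref{rd}) for $\beta=\beta_j$. Put $T_{J+1}=S$ and $\lambda=(1+\eta)/(1-\eta)$. Our choice of $\eta$ ensures that $\lambda^{2(J+1)}\leq2$.

Define $z^0=a^{T_0}$. For $1\leq j\leq J+1$, let $z^j$ be the coordinatewise projection of $z^{j-1}$ onto the box $[\lambda^{-2j}a^{T_j},\lambda^{2j}a^{T_j}]$. Since $z^{j-1}$ lies in the preceding box,
$$|z^j-z^{j-1}|\leq\max\big\{2(a^{T_{j-1}}-\lambda^2a^{T_j})_+,\ (a^{T_j}-\lambda^2a^{T_{j-1}})_+\big\}.$$
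For $u,v,y\geq0$, we have $(u-\lambda v)_+\leq2|k(u,v)|$ and $(u-\lambda^2v)_+\leq(u-\lambda y)_++\lambda(y-\lambda v)_+$. Taking $y=a_i^S$ in each coordinate gives
$$|z^j-z^{j-1}|\leq8\big(|k^{S,T_{j-1}}|+|k^{S,T_j}|\big).$$
By (\ref{rd}) and $k^{S,S}=0$, it follows that
\begin{equation}\label{increments}
\E\|z^j-z^{j-1}\|^2\leq C\Delta/\beta_j,\qquad1\leq j\leq J+1.
\end{equation}
For $j\leq J$, fact {\bf (F2)}, data processing and conditional independence give
\begin{equation}\label{means}
\E\big\|\E[G^\star|T_0,\hdots,T_j]\big\|^2\leq2\,\MI(S;T_0,\hdots,T_j)\leq2\sum_{l=0}^j\MI(S;T_l)\leq4\beta_j\Delta.
\end{equation}
The vectors $z^0,\hdots,z^j$ are functions of $T_0,\hdots,T_j$. By the Cauchy--Schwarz inequality, (\ref{increments}) and (\ref{means}),
$$\E\ip{z^j-z^{j-1}}{G^\star}\leq C\Delta,\qquad1\leq j\leq J.$$
At the two ends of the chain, $\E\ip{z^0}{G^\star}\leq(4ND^2\beta_0\Delta)^{1/2}$ and $\E\ip{z^{J+1}-z^J}{G^\star}\leq(CN\Delta/\beta_J)^{1/2}$. Both are at most $C\Delta$, because $\Delta\geq1$. Summing,
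$$\E\ip{z^{J+1}}{G^\star}\leq C(J+2)\Delta.$$

On the other hand, $a^S/2\leq z^{J+1}\leq2a^S$, so $z^{J+1}$ vanishes outside $S$. It is also independent of $G^\star$ given $S$. Hence (\ref{firstmoment}) yields
$$\E\ip{z^{J+1}}{G^\star}\geq\tfrac12\,\E\ip{a^S}{b^S}=\frac{\rho\Delta}{2\kappa}.$$
The last two displays force $\kappa\geq\rho/(C(J+2))$, which is of order $1/\log^3(ND)$. This is a contradiction when $c$ is small enough.
\end{proof}

To finish the proof of Theorem \ref{selection}, we construct the coupling by Sinkhorn's iteration. The point is that its iterates stay convex and nondecreasing. The use of Pr\'ekopa's theorem to propagate convexity in this iteration is borrowed from \citet{FaGoPr20}.

Let $\nu$ be the law of $(S,\kappa b^S+Z_S)$. We may assume that $\kappa\leq1$. Start from $\varphi_0^U=0$ and define
\begin{align*}
\psi_j(y)&=\log\sum_U\pi_Ue^{\varphi_j^U(y)},\\
\varphi_{j+1}^U(y)&=\kappa\ip{b^U}{y}-\tfrac12\kappa^2\|b^U\|^2-\log\E\,e^{-\psi_j(y_U+Z_{U^c})}.
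\end{align*}
Suppose that the $\varphi_j^U$'s are convex and $C^1$, with partial derivatives in $[0,j]$. Then the same holds for $\psi_j$. By {\bf (F3)}, $\varphi_{j+1}^U$ is convex, and it depends only on $y_U$. For $i\in U$, its derivative $\partial_i\varphi_{j+1}^U$ is $\kappa b_i^U$ plus a weighted average of values of $\partial_i\psi_j$. It is therefore continuous and lies in $[0,j+1]$. By induction, these properties hold for all $j$.

Given $G=y$, select $S'=U$ with probability $\pi_Ue^{\varphi_j^U(y)-\psi_j(y)}$. Let $\nu_j$ be the resulting law of $(S',G_{S'})$. Comparing densities, we find
$$\frac{\mathrm d\nu}{\mathrm d\nu_j}(U,y_U)=e^{\varphi_{j+1}^U(y)-\varphi_j^U(y)},\quad\mbox{and hence}\quad\E\,e^{\psi_{j+1}(G)-\psi_j(G)}=\int\frac{\mathrm d\nu}{\mathrm d\nu_j}\,\mathrm d\nu_j=1.$$
Jensen's inequality gives $\E\psi_{j+1}(G)\leq\E\psi_j(G)$. Consequently, the numbers
$$\Theta_j=\sum_U\pi_U\E\varphi_j^U(Z+\kappa b^U)-\E\psi_j(Z)$$
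satisfy $\Theta_0=0$ and $\Theta_{j+1}-\Theta_j\geq\KL(\nu\|\nu_j)$.

Take $D=\lceil N/\varepsilon^2\rceil$, and apply Proposition \ref{convex} to the functions $\varphi_D^U+\log\pi_U$. Their maximum is at most $\psi_D$, so
$$\Theta_D\leq1+\sum_U\pi_U\log(1/\pi_U)\leq2N.$$
Thus $\KL(\nu\|\nu_j)\leq2N/D\leq2\varepsilon^2$ for some $j<D$. Pinsker's inequality completes the proof. \qed

\subsection{Proofs of Theorems \ref{pointwise} and \ref{global}}

Fix $\kappa=c/\log^3N\leq1/100$, small enough for Theorem \ref{selection} to apply with $\varepsilon=1/100$.

\begin{lem}\label{hide}
Let $g\in[0,1]^N$, and take $S$ and $p$ from Proposition \ref{dual}. For $\sigma\in\{-1,1\}^N$, let $Q_\sigma$ be the law of $(S,\kappa\sigma p^S+Z_S)$, with $Z$ independent of $S$. If $Y=\kappa\sigma g+\xi$, there is a scheduler under which the law of the agent's observation is within $1/100$ of $Q_\sigma$ in total variation.
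\end{lem}

\begin{proof}[Proof of Lemma \ref{hide}]
By Proposition \ref{dual}, the vectors $b^U=g_U-p^U$ lie in $[0,1]^N$ and satisfy (\ref{firstmoment}). The vector $G=-\sigma\xi$ is standard Gaussian and is a function of $Y$. Let the scheduler choose $S'$ given $G$ as in Theorem \ref{selection}. Then $Y_{S'}=\sigma(\kappa g_{S'}-G_{S'})$. The same transformation maps $(S,\kappa b^S+Z_S)$ to $(S,\kappa\sigma p^S-\sigma Z_S)$, which has law $Q_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pointwise}]
Suppose that $g=\delta\one_{B(\bx,\delta^{1/s})}$ satisfies $\cI(g)\geq3$. Take $p$ from Proposition \ref{dual}, and set $W_i^U=p_i^U/\ip{p^U}{\one}$. These weights are carried by $B(\bx,\delta^{1/s})$, where $|r-r(\bx)|\leq\delta$. Apply part $(b)$ with $t=1$ to $\xi$ and to $-\xi$. With probability at least $1-2e^{-3}>3/4$,
\begin{equation}\label{uniform}
\Big|\sum_{i\in U}W_i^UY_i-r(\bx)\Big|\leq2\delta\quad\mbox{for all }U\in\cU.
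\end{equation}
This gives the upper bound, whatever the scheduler. If there is no such $\delta$, the zero estimate has error at most $1$.

For the lower bound, let $0<\delta<\delta(\bx)$ and $f(\bz)=(\delta-\|\bz-\bx\|_\infty^s)_+$. The functions $\pm\kappa f$ belong to $\cH$. The vector $g=(f(\bx_i))_i$ satisfies $\cI(g)<3$, by monotonicity. In the notation of Lemma \ref{hide},
$$\KL(Q_{\one}\|Q_{-\one})=2\kappa^2\E\|p^S\|^2\leq12\kappa^2.$$
With suitable schedulers, the observations under $r=\kappa f$ and $r=-\kappa f$ are thus within $\sqrt6\,\kappa+1/50<1/2$ in total variation. No estimate can have error less than $\kappa\delta$ with probability $3/4$ in both cases. Hence $R(\bx)\geq\kappa\delta$, and we let $\delta$ increase to $\delta(\bx)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
We begin with the upper bound. Let $j_0$ be the smallest integer with $2^{j_0d}\geq2N$, and consider only the sides $h=2^{-j}$, $0\leq j\leq j_0$. At the finest level, at least half of the cubes contain no design point. These cubes form an unresolved collection, so $2^{-2sj_0}\leq2\omega^2$.

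For each resolved $\cA$, let $p_\cA$ be the weight system of Proposition \ref{dual} for $g=h^s\one_\cA$. A choice of signs $\sigma\in\{-1,1\}^\cA$ acts on $p_\cA^U$ cube by cube. Fix $t\geq1$, and call $z\in\R^N$ \emph{typical for} $U$ if
$$\ip{\sigma p_\cA^U}{z}<t\,h^s\ip{p_\cA^U}{\one}\quad\mbox{for all $h$, all resolved $\cA$ and all $\sigma$.}$$
This is an open condition, and it involves only $z_U$. Each level has at most $2^{d+1}N$ cubes. By Proposition \ref{dual}$(b)$, the noise $\xi$ is typical for all $U\in\cU$, except with probability at most
$$(j_0+1)\sum_{K\geq1}(2^{d+2}N)^Ke^{-t^2K}.$$
This is at most $1/4$ for $t^2=C\log N$.

Fix a sequence that is dense in $\cH$ for the uniform norm. Let $\hat r$ be its first member whose residual vector $(Y_i-\hat r(\bx_i))_i$ is typical for $S$, and let $\hat r=0$ if there is none. When $\xi$ is typical for $S$, such a member exists. The difference $f=\hat r-r$ then satisfies
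\begin{equation}\label{test}
\ip{\sigma p_\cA^S}{(f(\bx_i))_i}<2t\,h^s\ip{p_\cA^S}{\one}
\end{equation}
for all resolved $\cA$ and all $\sigma$.

Let $\cA_h$ be the collection of cubes of side $h$ on which $\sup|f|>4th^s$. The oscillation of $f$ on a cube is at most $2h^s$. On each cube of $\cA_h$, the function $f$ therefore has constant sign and $|f|>2th^s$. By (\ref{test}), $\cA_h$ cannot be resolved. So the set $\{|f|>4th^s\}$ has volume at most $\omega^2h^{-2s}$. Summing over the levels and using $|f|\leq2$, we obtain
$$\int f^2\leq16t^22^{-2sj_0}+64t^2j_0\,\omega^2\leq C\omega^2\log^2N.$$

The lower bound follows Assouad's scheme. Let $\cA$ be an unresolved collection of $K\geq1$ cubes of side $h$. For $A\in\cA$, let $f_A(\bz)=\frac12\mathrm{dist}_\infty(\bz,\partial A)^s$ on $A$, and $f_A=0$ elsewhere. Then $\int f_A^2\geq ch^{2s+d}$, and $r_\sigma=\kappa\sum_A\sigma_Af_A$ belongs to $\cH$ for all $\sigma\in\{-1,1\}^\cA$. The vector with coordinates $g_i=\sum_Af_A(\bx_i)$ satisfies $\cI(g)\leq K$.

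Apply Lemma \ref{hide} to $g$, with signs that are constant on each cube. If $\sigma$ and $\sigma'$ differ only on $A$, then
$$\KL(Q_\sigma\|Q_{\sigma'})=2\kappa^2\,\E\|p^S\one_A\|^2.$$
The average of this quantity over $A\in\cA$ is at most $4\kappa^2$. Draw $\sigma$ uniformly. By Pinsker's and Jensen's inequalities, any guess of $\sigma$ based on an observation from $Q_\sigma$ has an expected proportion of wrong signs at least $(1-\sqrt2\,\kappa)/2\geq0.49$. Under $r_\sigma$ and the scheduler of Lemma \ref{hide}, this expected proportion is at least $0.48$. For some $\sigma$, at least $K/4$ signs are therefore wrong with probability greater than $1/4$.

Given an estimate $\hat r$, guess $\sigma_A$ by the sign of $\int\hat rf_A$. Each wrong sign contributes at least $\kappa^2\int f_A^2$ to $\int(\hat r-r_\sigma)^2$. Hence $R_2^2\geq c\kappa^2Kh^{2s+d}$, and it remains to take the supremum over $\cA$.
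\end{proof}

\begin{proof}[Proof of Remark \ref{bounded}]
For bounded responses, the variables $\xi_i/3$ are independent, centered and bounded by $2/3\leq\E|Z_1|$. Therefore $\E f(\xi/3)\leq\E f(Z)$ for every convex $f$. Let $\cI(g)\geq1$, $t\geq1$ and $\Psi(y)=\max_U\ip{p^U}{y}/\ip{p^U}{g}$. By Proposition \ref{dual}$(b)$,
$$\PP\big(\Psi(\xi)\geq6t\big)\leq\E\big(\Psi(Z)-t\big)_+\leq\int_t^\infty e^{-u^2\cI(g)}\,\mathrm du\leq e^{-t^2\cI(g)}.$$
The same holds after changing signs of coordinates of $\xi$. The upper bounds thus remain valid with $6t$ in place of $t$.

For the lower bounds, replace each Gaussian response by its sign. The conditional law of $S$ given the signs is a scheduler, and total variation distances do not increase. The regression function becomes $2\Phi(r)-1$. The map $u\mapsto2\Phi(u)-1$ is odd, $1$-Lipschitz, and at least $u/2$ on $[0,1]$. The same constructions therefore apply, with the separations divided by at most two.
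\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{late}]
Let $I$ be a set of indices containing between $cv$ and $Cv$ elements of each block, for some $v>0$. Let $g$ equal $\delta$ on $I$ and $0$ elsewhere. We claim that
\begin{align}
\cI(g)&\geq c\,\delta^2Mv&&\mbox{if }\delta^2v\geq C(\ell/M)^2\log N,\label{large}\\
\cI(g)&=0&&\mbox{if }\delta^2v\leq c(\ell/M)^2.\label{zero}
\end{align}
For (\ref{large}), take $p^U=g_U/2$ in Proposition \ref{dual}. We have $\sharp(U\cap I)\geq cMv$, $\sharp(I\setminus U)\leq C\ell v$ and $\sharp\cU\leq(N+1)^\ell$. Since $\sum_{i\in I}Z_i$ is centered and $Z$ is symmetric,
$$F(p)\geq c\,\delta^2Mv-\frac\delta2\,\E\max_U\sum_{i\in I\setminus U}Z_i\geq c\,\delta^2Mv-C\delta\ell\sqrt{v\log N}.$$
For (\ref{zero}), let $\zeta_j$ be the sum of the $G_i$'s, $i\in I$, in block $j$, normalized to have unit variance. Delete the $\ell$ blocks with the smallest $\zeta_j$. Comparing with the minima of $\ell$ disjoint pairs, we see that the deleted $\zeta_j$'s have expected sum at most $-\ell/\sqrt\pi$. By exchangeability, each retained block has $\E[\zeta_j|S]\geq\ell/(M\sqrt\pi)$. Thus $\E[G_i|S]\geq c\ell/(M\sqrt v)$ for $i\in S\cap I$, while $\E[G_i|S]=0$ for $i\notin I$.

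For the pointwise error, take $\delta=h^s$ and $v=nh^d$, with $h_0\leq h\leq1$. By (\ref{large}), the information is at least $3$ when $Nh^{2s+d}\geq C(1+\ell^2M^{-1}\log N)$. By (\ref{zero}), it vanishes when $Nh^{2s+d}\leq c\ell^2/M$. The bound $\cI(g)\leq\|g\|^2/2$ also gives $\delta(\bx)\geq ch_0^s$. We conclude with Theorem \ref{pointwise}.

For the global error, take $\delta=h^s$ and $v=nh^d\sharp\cA$. By (\ref{large}), a nonempty $\cA$ is resolved when $h\geq Ch_0$ and $h^{2s+d}\sharp\cA\geq C\ell^2\log N/(MN)$. Hence $\omega^2\leq C(h_0^{2s}+\ell^2\log N/(MN))$. Conversely, the collection of all cubes of side $h$ is unresolved when $h\leq h_0$, because $\cI(g)\leq Nh^{2s}/2$. It is also unresolved when $h^{2s}\leq c\ell^2/(MN)$, by (\ref{zero}) with $v=n$. We conclude with Theorem \ref{global}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{faulty}]
Assume that (\ref{uniform}) holds for the true responses. Given $S$, the agent looks for an allowed $H$ and a number $\theta$ that is within $2\delta$ of the local averages of the received values over $H\cap H'$, for all allowed $H'$. The true set and $r(\bx)$ qualify. For any solution, taking $H'$ to be the true set shows that $|\theta-r(\bx)|\leq4\delta$.

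For the lower bound, the proof of Theorem \ref{pointwise} provides two experiments $(T^\pm,Y^\pm)$, with $T^\pm\in\cU$ and regression functions $\pm\kappa f$. They can be coupled so that, with probability greater than $1/2$, $T^+=T^-=T$ and $Y_T^+=Y_T^-$. On this event, write $T=H\cap H'$ with $(S,H)$ and $(S,H')$ allowed. In both experiments, deliver $S$, with the values of $Y^+$ on $H$, those of $Y^-$ on $H'$, and zeros elsewhere. Off this event, use any allowed pair and alter nothing. This defines a valid randomized adversary in each experiment, and the two observations coincide with probability greater than $1/2$.
\end{proof}

\begin{lem}[A technical lemma]\label{technical}
Let $f:\R^N\to[0,1]$ be measurable, with $\mu=\E f(Z)$. Let $q\geq2$, $\eta\in(0,1]$ and $\rho=\eta/(e^2q)$. Then
$$\E\big(|P_\rho f(Z)-\mu|-\eta\mu\big)_+\leq2e^{-q}.$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{technical}]
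Write $P_\rho=P_{1/\sqrt q}\,P_{\rho q}\,P_{1/\sqrt q}$. The middle operator contracts centered functions of $L^2(\gamma)$ by the factor $\rho q$. Applying {\bf (F4)} to the outer operators gives
$$\|P_\rho f-\mu\|_q\leq\rho q\,\|P_{1/\sqrt q}f\|_2\leq\rho q\,\|f\|_{1+1/q}\leq\rho q\,\mu^{q/(q+1)}.$$
Distinguishing the cases $\mu\geq e^{-(q+1)}$ and $\mu<e^{-(q+1)}$, we get $\mu^{q/(q+1)}\leq e\mu+e^{-q}$. By Markov's inequality, with probability at least $1-e^{-q}$,
$$|P_\rho f(Z)-\mu|\leq e\rho q(e\mu+e^{-q})\leq\eta\mu+e^{-q}.$$
On the complementary event the left-hand side is at most $1$, and the lemma follows.
\end{proof}

\end{document}
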